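# Ranking without Stochastic Transitivity: The Price of an Unknown Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

When pairwise comparisons are not stochastically transitive, players can still be ranked by their average winning probabilities, or Borda scores. Lee and Chen (2026) model such comparisons by a skew-symmetric logit matrix with nuclear norm at most $C_nn$. They estimate all $n^2$ winning probabilities with mean squared error $C_n/\sqrt d$, where $d$ is the order of the number of comparisons per player. One would expect the $n$ scores to be much easier, since counting wins has mean squared error $1/d$ when all pairs are compared at the same rate. We prove that they are no easier under the assumptions of that model. If the comparison rates are unknown and may differ by any fixed factor $1+\eta>1$, the minimax mean squared error of the scores is $C_n/\sqrt d$ up to powers of $\log d$. This holds at every sparsity level down to the connectivity threshold. With at most one comparison per pair, the rate is $1/d+\eta^2C_n/\sqrt d$ for all $\eta\le1$, up to the same factors. The error can nevertheless be confined to few players: a polynomial-time estimator has mean absolute error $C_n/\sqrt d$, the square of the plug-in guarantee. Finally, for a top-$k$ set with small separation $\Delta$, the minimax number of misclassified players is $\min\{k,\,nC_n/(\Delta\sqrt d)\}$ up to an arbitrarily small power of $n$.

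## 1. Introduction

Pairwise comparisons are often collected in order to rank players, products or language models. In the models of Thurstone (1927) and Bradley and Terry (1952), the ranking is a parameter of the model. Games with several skills or strategies need not admit such a ranking, and Chen and Joachims (2016) describe them by a low-rank skew-symmetric matrix of logits. Lee and Chen (2026) replace the rank constraint by a nuclear norm constraint and obtain the minimax rate for the matrix of winning probabilities. Their theory allows the schedule, meaning the rates at which different pairs meet, to be unknown and to vary within a constant factor.

To rank the players, Lee and Chen use the average winning probability, following Shah and Wainwright (2018). They prove exact recovery of the top-$k$ set under assumptions much stronger than their main model: the logit matrix has exactly low rank, and all its nonzero singular values are of order $n$. They ask whether the entrywise convergence behind this result holds under weaker conditions. What can be learned about the ranking under the nuclear norm constraint alone has remained open.

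There are good reasons to expect a fast rate. A score averages $n$ probabilities, so estimation errors should largely cancel. If the schedule is known, a weighted count of wins attains the parametric rate without any model. In the Bradley–Terry model, an uneven schedule does little harm (Han et al., 2023; Yang et al., 2024; Yang and Ma, 2026).

We show that this expectation fails. In mean squared error, the scores are as hard to estimate as the whole matrix, up to logarithmic factors, even if the comparison rates agree to within one percent. The estimator of Lee and Chen is therefore nearly optimal for this purpose. Its guarantees for absolute error and for top-$k$ recovery can be improved polynomially, and we determine by how much. All our lower bounds apply to arbitrary estimators.

Section 2 gives the setting and discusses related work. Section 3 states the results, and Section 4 describes the estimator. Section 5 lists the remaining gaps. All proofs are in Appendix A.

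## 2. Borda Scores in the Approximate Low-rank Model

### 2.1 Setting and Estimands

We use the model of Lee and Chen (2026). There are $n$ players. Independently for each pair $i<j$, we observe

$$
n_{ij}\sim\mathrm{Binomial}(T,p_{ij}),\qquad y_{ij}\mid n_{ij}\sim\mathrm{Binomial}(n_{ij},\pi_{ij}).
$$

Here $n_{ij}=n_{ji}$ counts the games between $i$ and $j$, and $y_{ij}=n_{ij}-y_{ji}$ counts those won by $i$. The winning probabilities are $\pi_{ij}=g(m_{ij})$, where $g(x)=1/(1+e^{-x})$ and $M=(m_{ij})$ belongs to

$$
\mathcal K=\{M\in\mathbb R^{n\times n}:M=-M^\top,\ \|M\|_*\le C_nn\}.
$$

We write $\Pi=(\pi_{ij})$ and call $(p_{ij})$ the *schedule*. The *score* of player $i$ is

$$
r_i=\frac1n\sum_{j=1}^n\pi_{ij}.
$$

We consider two further targets. The first is the set $S_k$ of the $k$ players with the highest scores. Its *separation* is the difference between the $k$th and $(k+1)$th highest scores. The second is a single number, the strength of one half of the players against the other. With $J$ denoting the last $\lfloor n/2\rfloor$ players, it is

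$$
\bar\pi=\frac1{|J|(n-|J|)}\sum_{i\notin J}\sum_{j\in J}\pi_{ij}.
$$

### 2.2 Comparison with Related Work

If all rates equal $p$, Shah and Wainwright (2018) show that counting wins recovers $S_k$ for any $\Pi$ once the separation exceeds a multiple of $\sqrt{\log n/(Tnp)}$. For unknown rates of order $p$, Lee and Chen (2026, Appendix A.2) require a separation of order $n^{-1/4}p^{-3/4}$, together with $p\gtrsim n^{-1/3}\log n$, incoherence and the spectral assumptions above. Li et al. (2026) obtain entrywise guarantees for well-conditioned low-rank score matrices, and Frauen et al. (2026) study debiased estimation of Borda-type scores. These results do not give the minimax risk over $\mathcal K$ under an unknown schedule.

Estimating a score is a missing-data problem in which $p_{ij}$ is the propensity. Robins and Ritov (1997) showed that knowing the propensity can be essential when the outcome model is large. Robins et al. (2009) and Zeng et al. (2024) prove lower bounds by matching moments within covariate cells. Our top-$k$ lower bound adapts that technique. The resulting argument loses a power of $n$, so it says nothing about the rate in $d$ in very sparse designs. Our main lower bound uses a different construction, which loses only powers of $\log d$.

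Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that a product of two nuisance errors cannot be improved when nothing is known beyond the sizes of those errors. Their perturbations need not respect a nuclear norm bound. Over $\mathcal K$, we find that the product bound is nearly optimal in squared error and can be beaten in absolute error.

## 3. Theoretical Results

We make the following assumptions and write

$$
\nu=Tp_n,\qquad d=n\nu,\qquad \theta=C_n/\sqrt d .
$$

**Assumption 1.** $M\in\mathcal K$, where $1\le C_n\le\sqrt d$.

**Assumption 2.** $T$ is fixed, $d\gtrsim\log n$, and $p_n\le p_{ij}\le q_n=(1+\eta)p_n\le1$ for some $0\le\eta\le1$.

These are the assumptions of Lee and Chen with the ratio $q_n/p_n$ made explicit. The condition $C_n\le\sqrt d$ is the range in which their rate $\theta$ is at most one. The restriction $\eta\le1$ is for convenience: the proofs of the upper bounds work for any bounded $\eta$, and a larger $\eta$ can only increase the minimax risk.

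Estimators may use $T$, $p_n$, $\eta$ and $C_n$, but not the individual $p_{ij}$. All statements hold for sufficiently large $n$. Constants hidden by $\lesssim$ and $\gtrsim$ may depend on $T$ and on the constant in Assumption 2. In Theorems 2 and 4 they may also depend on the fixed quantities $\eta$, $s$ and $\varepsilon$.

For $s\ge1$, define the minimax risk

$$
\mathcal R_s=\inf_{\hat r}\ \sup_{M,(p_{ij})}\ E\,\frac1n\sum_{i=1}^n|\hat r_i-r_i|^s,
$$

where the supremum is over Assumptions 1 and 2.

Two benchmarks are useful. If the schedule is known, $n^{-1}\{1/2+\sum_{j\ne i}y_{ij}/(Tp_{ij})\}$ is unbiased for $r_i$ and has variance at most $1/d$. If it is unknown, the constrained maximum likelihood estimator of Lee and Chen (2026, Section 3) satisfies $n^{-2}\|\hat\Pi-\Pi\|_F^2\lesssim\theta$ with probability $1-O(1/n)$. By Jensen's inequality, its row averages give the *plug-in guarantees* $\mathcal R_2\lesssim\theta$ and $\mathcal R_1\lesssim\sqrt\theta$.

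Our first result improves the second guarantee. Let $\|A\|_{\infty\to1}=\max\{a^\top Ab:a,b\in[-1,1]^n\}$.

**Theorem 1.** *Under Assumptions 1 and 2, the matrix $\tilde\Pi$ computed by Algorithm 1 satisfies*

$$
E\,\|\tilde\Pi-\Pi\|_{\infty\to1}\lesssim n^2\theta .
$$

*Consequently, $\mathcal R_s\lesssim\theta$ for every $s\ge1$, and $\bar\pi$ can be estimated with expected absolute error $O(\theta)$.*

The next theorem is our main result. It shows that these bounds, and the plug-in guarantee for $\mathcal R_2$, are optimal up to logarithmic factors.

**Theorem 2.** *Fix $\eta\in(0,1]$ and $s\ge1$.*

*(a) The minimax risk satisfies*

$$
\mathcal R_s\gtrsim\frac{C_n}{\sqrt d\,(\log d)^{7+2s}} .
$$

*(b) If the parameter space is further restricted by $\max_{i,j}|m_{ij}|\le1$, the minimax risk is still $\gtrsim C_nd^{-1/2-\varepsilon}$ for every fixed $\varepsilon>0$.*

*(c) If $d\ge(\log n)^{14}$, every estimator of $\bar\pi$ has worst-case expected absolute error $\gtrsim\theta(\log n)^{-9}$.*

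The proof hides the strength of about $n\theta$ players, up to logarithmic factors. Each opponent carries a table of random signs. The logit of a hidden player against that opponent is a multiple of the sum of a few entries of the table, plus a shift that makes the player strong or weak. A small change in the schedule cancels the effect of the shift, even conditionally on any small set of those entries. The opponent's other games rarely involve more than such a set. Part (b) shows that the phenomenon does not require nearly deterministic games.

We next determine how uneven the schedule must be before the parametric rate is lost.

**Theorem 3.** *Let $T=1$. Uniformly over $\eta\in[0,1]$,*

$$
\frac1d+\frac{\eta^2C_n}{\sqrt d\,(\log d)^{11}}\ \lesssim\ \mathcal R_2\ \lesssim\ \frac1d+\frac{\eta^2C_n}{\sqrt d}.
$$

For bounded $C_n$, the transition thus occurs when the rates vary by a relative amount $d^{-1/4}$, up to logarithmic factors.

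Finally, we consider top-$k$ recovery. Let $\mathcal R_{\rm top}(k,\Delta)$ be the minimax value of $E|\hat S\triangle S_k|$ when $M$ is further required to have separation at least $\Delta$.

**Theorem 4.** *Fix $\eta\in(0,1]$ and $\varepsilon\in(0,1/2)$. There is a constant $\Delta_0>0$ such that, for $1\le k\le n/4$ and $0<\Delta\le\Delta_0$,*

$$
\min\Big\{k,\frac{n^{1-\varepsilon}\theta}{\Delta}\Big\}\ \lesssim\ \mathcal R_{\rm top}(k,\Delta)\ \lesssim\ \min\Big\{k,\frac{n\theta}{\Delta}\Big\}.
$$

In this range, recovery with $o(k)$ mistakes is possible if $k\Delta\gg C_n\sqrt{n/p_n}$ and impossible if $k\Delta\le n^{-\varepsilon}C_n\sqrt{n/p_n}$. In particular, the exact recovery theorem of Lee and Chen cannot be extended to $\mathcal K$, even at a small constant separation.

Table 1 collects the rates.

| Loss | Known schedule | Plug-in guarantee | Minimax, unknown schedule |
|---|---|---|---|
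| Mean squared error of scores | $1/d$ | $\theta$ | $\theta$ |
| Mean absolute error of scores | $1/\sqrt d$ | $\sqrt\theta$ | $\theta$ |
| Absolute error of $\bar\pi$ | $1/\sqrt{nd}$ | $\sqrt\theta$ | $\theta$ |
| Mistakes in the top-$k$ set | none if $\Delta\gg\sqrt{\log n/d}$ | $\min\{k,n\theta/\Delta^2\}$ | $\min\{k,n\theta/\Delta\}$ |

*Table 1: Rates for fixed $\eta>0$, with $\theta=C_n/\sqrt d$. The two middle columns are upper bounds. The last column holds under the conditions, and up to the factors, in Theorems 2 and 4.*

**Remark 1.** Lee and Chen also define scores relative to a subset $\mathcal S$ of players, $r_{i,\mathcal S}=|\mathcal S|^{-1}\sum_{j\in\mathcal S}\pi_{ij}$. When these are computed from $\tilde\Pi$, their mean absolute error over $i\in\mathcal S$ is at most $|\mathcal S|^{-2}\|\tilde\Pi-\Pi\|_{\infty\to1}$. Theorem 1 therefore controls all subsets simultaneously.

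**Remark 2.** In the construction giving the $\eta$-dependent term of Theorem 3, $p_{ij}=f_n(|m_{ij}|)$ for one function $f_n$. That lower bound persists if the analyst is told this matchmaking rule.

## 4. Computation

The estimator fits a pilot on half of the pairs and corrects it on the other half with weighted residuals. The weights remove the first-order effect of the pilot's error without estimating the schedule. This is the residual balancing principle of Athey et al. (2018) and Hirshberg and Wager (2021). We balance in the operator norm, as in the reweighting of Cheng and Ge (2018).

Because logits in $\mathcal K$ are unbounded, the correction needs a pilot that is accurate in symmetrized Kullback–Leibler divergence. We obtain one from an online update based on the barrier potential of Batson et al. (2012) and Allen-Zhu et al. (2015). Let $H_{ij}=\mathrm i(e_ie_j^\top-e_je_i^\top)$, where $\mathrm i=\sqrt{-1}$. This matrix is Hermitian.

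**Algorithm 1 (Balanced estimation).** Split the $\binom n2$ pairs uniformly at random into two halves, and order each half uniformly at random. Carry out the following steps twice, with each half in turn as $\Omega$ and the other as $\Omega'$.

1. *Pilot.* Start from $A=0$. For each pair $i<j$ of $\Omega$ in order:
   - Find $u>\lambda_{\max}(A)$ such that $R=(uI_n-A)^{-1}$ satisfies $\nu\operatorname{tr}R^2=1$.
   - Set $X=C_nn\nu\operatorname{Im}(R^2)$, taking imaginary parts entrywise, and $\mathcal E=\{l:R_{ll}>1/(4T)\}$.
   - If $i,j\notin\mathcal E$, add $\{y_{ij}-n_{ij}g(x_{ij})\}H_{ij}$ to $A$.

   Keep $(X,\mathcal E)$ from one step chosen uniformly at random.

2. *Weights.* Let $\Omega''$ consist of the pairs in $\Omega'$ with neither player in $\mathcal E$. Let $G(w)$ be the symmetric matrix with entries $(w_{ij}n_{ij}-1)g'(x_{ij})$ on $\Omega''$ and zero elsewhere. Choose $w_{ij}=w_{ji}\in[0,1/\nu]$ to minimize $\|G(w)\|_{op}$, without using the outcomes on $\Omega'$.

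3. *Correction.* On $\Omega''$, set
$$
\tilde\pi_{ij}=g(x_{ij})+w_{ij}\{y_{ij}-n_{ij}g(x_{ij})\}.\tag{1}
$$
On the rest of $\Omega'$ and on the diagonal, set $\tilde\pi_{ij}=1/2$.

The estimated score $\hat r_i$ is the $i$th row average of $\tilde\Pi$, truncated to $[0,1]$. The algorithm needs $O(n^2)$ eigendecompositions and two convex programs. Solving these programs to additive accuracy one suffices, so the running time is polynomial.

## 5. Discussions

A nuclear norm constraint is enough to predict most games, but it does not protect every player's rank from an uneven schedule. The worst-case error is concentrated on a fraction of about $C_n/\sqrt d$ of the players. This is why the losses $|\hat r_i-r_i|^s$ have the same minimax rate for all $s\ge1$, up to logarithmic factors. When a platform assigns the matches, recording the assignment probabilities restores the parametric rate.

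Two gaps remain. We have not determined the power of $\log d$ in Theorem 2, or whether any such factor is needed. The factor $n^\varepsilon$ in Theorem 4 also leaves the top-$k$ rate unresolved when $d=n^{o(1)}$.

## Appendix A. Proof of Theoretical Results

### A.1 Proof of Theorem 1

It suffices to analyze one of the two runs of Algorithm 1. Write

$$
\Lambda_{ij}=\{g(m_{ij})-g(x_{ij})\}(m_{ij}-x_{ij})\ge0 .
$$

**Lemma 1.** *The pilot satisfies $X\in\mathcal K$, $|\mathcal E|\le4Tn/\sqrt d$ and $E\sum_{\Omega''}\Lambda_{ij}\lesssim n^2\theta$.*

*Proof.* The matrix $\nu R^2$ is Hermitian and positive semidefinite with trace one. Its imaginary part is therefore skew-symmetric with nuclear norm at most one, so $X\in\mathcal K$. Moreover,

$$
\operatorname{tr}R\le(n\operatorname{tr}R^2)^{1/2}=n/\sqrt d,
$$

which gives the bound on $|\mathcal E|$.

Consider the potential

$$
f(A)=\min_{u>\lambda_{\max}(A)}\{u+\nu\operatorname{tr}(uI_n-A)^{-1}\}.
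$$

The minimizer is the value of $u$ used in the algorithm. We have $f(0)=2\sqrt d$ and $f(A)\ge\lambda_{\max}(A)$.

Suppose the current pair has $i,j\notin\mathcal E$, and let $\xi=y_{ij}-n_{ij}g(x_{ij})$. The matrix $Z=\xi R^{1/2}H_{ij}R^{1/2}$ satisfies $\|Z\|_{op}\le2T\sqrt{R_{ii}R_{jj}}\le1/2$. Hence $(I_n-Z)^{-1}\preceq I_n+Z+2Z^2$. Keeping $u$ unchanged gives

$$
\begin{aligned}
f(A+\xi H_{ij})-f(A)&\le\xi\nu\operatorname{tr}(R^2H_{ij})+2\xi^2\nu\|R^{1/2}H_{ij}R\|_F^2\\
&\le\frac{2\xi x_{ij}}{C_nn}+4\xi^2\nu\{R_{ii}(R^2)_{jj}+R_{jj}(R^2)_{ii}\}.
\end{aligned}\tag{2}
$$

The sum of $\nu\{R_{ii}(R^2)_{jj}+R_{jj}(R^2)_{ii}\}$ over all pairs is at most $\operatorname{tr}R\le n/\sqrt d$. Given the earlier pairs and their data, the current pair is uniform over at least half of all pairs. Given also the current pair, $E\xi^2\le En_{ij}^2\le2T\nu$. The last term in (2), summed over all steps, thus has expectation at most $16T\sqrt d$.

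At the end of the pass, $A=\mathrm iS$, where $S$ is the real skew-symmetric matrix of the residuals used. The spectrum of $A$ is symmetric about zero, so $\|S\|_{op}\le f(A)$. It follows that

$$
\sum\xi m_{ij}=\tfrac12\langle S,M\rangle\le\tfrac12C_nn\,f(A),
$$

where the sum is over the steps with $i,j\notin\mathcal E$. Combining this with (2),

$$
E\sum\xi(m_{ij}-x_{ij})\le9TC_nn\sqrt d .
$$

Given the past and the current pair, each summand has mean $Tp_{ij}\Lambda_{ij}\ge\nu\Lambda_{ij}$. The expected sum of $\Lambda_{ij}$ over these steps is therefore at most $9Tn^2\theta$.

Finally, given the past at any step, each pair of $\Omega'$ has the same distribution as the current pair. Since the retained step is uniform, $E\sum_{\Omega''}\Lambda_{ij}\le9Tn^2\theta\,|\Omega'|/|\Omega|$. ∎

We use the following result of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If an $n\times n$ symmetric matrix has independent centered entries on and above the diagonal, with variances at most $v$ and absolute values at most $a$, then its expected operator norm is at most a universal constant times $\sqrt{nv}+a\sqrt{\log n}$.

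On $\Omega''$, equation (1) gives

$$
\tilde\pi_{ij}-\pi_{ij}=w_{ij}(y_{ij}-n_{ij}\pi_{ij})+G(w)_{ij}(m_{ij}-x_{ij})+(w_{ij}n_{ij}-1)\tau_{ij},\tag{3}
$$

where $\tau_{ij}=g(m_{ij})-g(x_{ij})-g'(x_{ij})(m_{ij}-x_{ij})$. We bound the $\infty\to1$ norm of the three resulting matrices. The maximum defining this norm is attained at sign vectors $a,b$.

*First term.* Condition on the split, the pilot and all counts. This fixes the weights. For given $a,b$, each game contributes an independent centered variable with range at most $2/\nu$. The maximal inequality for $4^n$ sub-Gaussian variables bounds the expected norm by a constant times

$$
\nu^{-1}E\Big(n\sum_{i<j}n_{ij}\Big)^{1/2}\lesssim n^2/\sqrt d .
$$

*Second term.* Its norm is

$$
\max_{a,b}\big\langle\operatorname{diag}(a)G(w)\operatorname{diag}(b),M-X\big\rangle\le2C_nn\|G(w)\|_{op}.
$$

The weights $w^*_{ij}=1/(Tp_{ij})$ are feasible in Step 2. Given the split and the pilot, the upper-triangular entries of $G(w^*)$ are independent and centered. Their variances are at most $1/\nu$ and their absolute values are at most $T/\nu$. Therefore

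$$
E\|G(w)\|_{op}\le E\|G(w^*)\|_{op}\lesssim\sqrt{n/\nu}+\sqrt{\log n}/\nu\lesssim n/\sqrt d .
$$

The second term contributes $O(n^2\theta)$.

*Third term.* Since $|g''|\le g'$, the integral form of Taylor's remainder gives $|\tau_{ij}|\le\Lambda_{ij}$. Also $|w_{ij}n_{ij}-1|\le n_{ij}/\nu+1$, and this bound has mean at most $3$ given the split and the pilot. By Lemma 1, the sum of the absolute entries has expectation $O(n^2\theta)$.

The pairs meeting $\mathcal E$ contribute at most $n|\mathcal E|\lesssim n^2\theta$. This proves the first claim. The other claims follow because $|\hat r_i-r_i|^s\le|\hat r_i-r_i|$,

$$
\frac1n\sum_i|\hat r_i-r_i|\le n^{-2}\|\tilde\Pi-\Pi\|_{\infty\to1},
$$

and $\bar\pi$ is the average of a submatrix with order $n^2$ entries. ∎

### A.2 Proof of Theorem 2

The construction borrows three ideas. Orthogonality to low-degree polynomials hides information from small sets of coordinates (Bogdanov et al., 2016). Applying one function to nearly disjoint sets of bits permits a hybrid argument (Nisan and Wigderson, 1994). Moments can be matched separately for each outcome, as in lower bounds for learning with label noise (Diakonikolas and Kane, 2022).

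#### A general construction

Let $K\ge2$ be even, and let $z=(v_1+\dots+v_K)/2$ for independent uniform signs $v_l$. Denote the probability mass function of the integer $z$ by $\varphi$.

A *mask of order $\ell$ and error $\zeta$* consists of numbers $0<\beta\le B$ and, for each $\sigma\in\{\pm1\}$ and each value of $z$:

- a distribution $\mu_{\sigma,z}$ on $[1/(1+\eta),1]$;
- a number $\pi_\sigma(z)\in[0,1]$ with $|\pi_\sigma(z)-g(Bz+\sigma\beta)|\le\zeta$.

We require that

$$
\sum_z\varphi(z)Q(z)\,\pi_\sigma(z)^u\{1-\pi_\sigma(z)\}^{t-u}\int\rho^t\,d\mu_{\sigma,z}(\rho)\quad\text{does not depend on }\sigma\tag{4}
$$

for all integers $0\le u\le t\le T$ and all polynomials $Q$ of degree less than $\ell$. The case $t=0$ is automatic. The *gap* of the mask is

$$
\gamma=E\{g(Bz+\beta)-g(Bz-\beta)\}>0 .
$$

By symmetry, $Eg(Bz+\sigma\beta)=1/2+\sigma\gamma/2$.

Fix a mask with error at most $1/D$, where $D\ge d^2$. Let $I=\{1,\dots,N\}$ with $N=\delta n\le n/2$, and put

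$$
b=\lceil eK\ell^{-1}(2\delta d+\ell)D^{1/\ell}\rceil .
$$

Given a sign matrix $\Sigma=(\sigma_{ij})_{i\in I,j\in J}$, draw the parameters as follows.

1. Each $i\in I$ receives independent uniform addresses $a_i(1),\dots,a_i(K)\in\{1,\dots,b\}$.
2. Each $j\in J$ receives a table of independent uniform signs $v_j(l,a)$, for $l\le K$ and $a\le b$.
3. For $i\in I$ and $j\in J$, set
$$
z_{ij}=\frac12\sum_{l=1}^Kv_j(l,a_i(l)),\qquad m_{ij}=-m_{ji}=Bz_{ij}+\sigma_{ij}\beta .
$$
Draw $\rho_{ij}$ from $\mu_{\sigma_{ij},z_{ij}}$, conditionally independently across pairs, and set $p_{ij}=q_n\rho_{ij}$.
4. For all other pairs, set $m_{ij}=0$ and $p_{ij}=p_n$.

Every resulting schedule satisfies Assumption 2. Let $P_\Sigma$ be the marginal distribution of the data.

**Lemma 2.** *If $\Sigma$ and $\Sigma'$ differ in $h$ entries, then $\mathrm{TV}(P_\Sigma,P_{\Sigma'})\le3hTq_n/D$.*

*Proof.* By the triangle inequality, we may assume they differ only at $(i,j)$. Generate the games of each pair in $I\times J$ in two stages. First propose a $\mathrm{Binomial}(T,q_n)$ number of games, independently of the parameters. Then play each proposed game with that pair's probability $\rho$. Let $\bar n$ be the number of proposals for $(i,j)$.

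Call an index $l$ *shared* if $a_{i'}(l)=a_i(l)$ for some other $i'\in I$ that has a proposal against $j$. Condition on all addresses, all proposal counts, the data of all other pairs, and all signs except the $v_j(l,a_i(l))$ with $l$ unshared. These variables have the same joint distribution under $\Sigma$ and $\Sigma'$. No other pair's data depend on the excluded signs, so those signs remain independent and uniform.

Replace the winning probability at $(i,j)$ by $\pi_\sigma(z_{ij})$, where $\sigma$ is the sign at that entry. This changes each of the two conditional distributions by at most $\bar n/D$ in total variation. Given $z_{ij}=z$, the probability of $u$ wins and $u'$ losses is now a multinomial coefficient times

$$
F_\sigma(z)=\int\{\rho\pi_\sigma(z)\}^u\{\rho(1-\pi_\sigma(z))\}^{u'}(1-\rho)^{\bar n-u-u'}\,d\mu_{\sigma,z}(\rho).
$$

The integrand is a polynomial of total degree at most $T$ in $\rho\pi_\sigma$ and $\rho(1-\pi_\sigma)$. By (4), $F_+-F_-$ is orthogonal under $\varphi$ to all polynomials of degree less than $\ell$.

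Given $z$, the probability that $c$ specified signs take specified values is a polynomial of degree $c$ in $z$, by the formula for sampling without replacement. Thus $F_+-F_-$ has conditional mean zero given any set of fewer than $\ell$ signs. The two modified conditional distributions therefore agree unless $\bar n\ge1$ and at least $\ell$ indices are shared.

Let $W$ be the number of other players in $I$ with a proposal against $j$. It is a sum of independent Bernoulli variables with mean at most $\lambda=2\delta d$. Hence $EW^c\le\lambda E(W+1)^{c-1}$ for every integer $c\ge1$. Induction and Minkowski's inequality give $EW^\ell\le(\lambda+\ell)^\ell$.

Given $W$, the indices are shared independently, each with probability at most $W/b$. At least $\ell$ are shared with probability at most

$$
\binom K\ell\frac{EW^\ell}{b^\ell}\le\Big\{\frac{eK(\lambda+\ell)}{\ell b}\Big\}^\ell\le\frac1D .
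$$

This event is independent of $\bar n$, and $P(\bar n\ge1)\le E\bar n=Tq_n$. Adding the two replacement errors proves the lemma. ∎

**Lemma 3.** *Suppose that*

$$
16B^2K^3\ell^{-1}D^{1/\ell}\,\delta(2\delta d+\ell)\le C_n^2.\tag{5}
$$

*Then $M\in\mathcal K$ for every draw whenever $\Sigma$ has rank one. If also $n\gamma^2\to\infty$, then $\mathcal R_s\ge(\delta/5)(\gamma/10)^s$.*

*Proof.* The $I\times J$ block of $M$ is $(B/2)UV^\top+\beta\Sigma$. Here $U$ is an $N\times Kb$ zero-one matrix with $K$ ones in each row, and $V$ is the $|J|\times Kb$ matrix of signs. Using $\|UV^\top\|_*\le\|U\|_F\|V\|_F$,

$$
\|M\|_*\le(BK\sqrt b+2\beta)\sqrt{N|J|}\le2BKn\sqrt{b\delta}.
$$

Since $b\le4K\ell^{-1}(2\delta d+\ell)D^{1/\ell}$, condition (5) gives $M\in\mathcal K$.

Now take $\sigma_{ij}=\sigma_i$, with independent uniform signs $\sigma_i$. By Lemma 2, changing one $\sigma_i$ changes the distribution of the data by at most $3/d$ in total variation. For any estimator, the event $\sigma_i(\hat r_i-1/2)\le0$ therefore has probability at least $1/2-o(1)$.

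On the other hand,

$$
r_i-\frac12=\frac1n\sum_{j\in J}\Big(\pi_{ij}-\frac12\Big).
$$

Given $\sigma_i$, the summands are independent, bounded by $1/2$, and have mean $\sigma_i\gamma/2$. Since $|J|\ge0.4n$, Chebyshev's inequality gives $\sigma_i(r_i-1/2)\ge\gamma/10$ with probability $1-O(1/(n\gamma^2))$.

Thus $P(|\hat r_i-r_i|\ge\gamma/10)\ge1/5$ for every $i\in I$. The worst-case risk is at least the risk averaged over the construction, which proves the claim. ∎

#### Constructing the masks

Fix $T+1$ distinct points of $[1/(1+\eta),1]$, and let $\bar\mu_t$ be the $t$th moment of the uniform distribution on them. The Vandermonde matrix of these points is invertible. Hence there is $\epsilon_0=\epsilon_0(\eta,T)\in(0,1]$ such that

$$
\begin{gathered}
\text{every }(c_1,\dots,c_T)\text{ with }|c_t/\bar\mu_t-1|\le\epsilon_0\text{ for all }t\\
\text{is the moment vector of a distribution on these points.}
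\end{gathered}\tag{6}
$$

The next lemma shows that a slight reweighting of the positive values of $z$ can imitate the value zero. Its proof uses Markov's polynomial inequality, in the manner of Nisan and Szegedy (1994).

**Lemma 4.** *Let $L\ge8\ell^2$ be an integer and let $K=4L^2$. There is a function $\psi$, supported on $\{1,\dots,L\}$ and satisfying $|\psi|\le32\ell^2/L$, such that*

$$
\sum_z\varphi(z)\psi(z)Q(z)=\varphi(0)Q(0)
$$

*for every polynomial $Q$ of degree less than $\ell$.*

*Proof.* For $1\le z\le L$,

$$
\frac{\varphi(z)}{\varphi(0)}=\prod_{t=1}^z\Big(1-\frac{2t-1}{2L^2+t}\Big)\ge1-\frac{z^2}{2L^2}\ge\frac12 .
$$

Let $\|Q\|$ be the maximum of $|Q|$ on $[0,L]$. Markov's inequality states that $|Q'|\le2\ell^2\|Q\|/L$ there. Thus $|Q|\ge\|Q\|/2$ on a subinterval of length $L/(4\ell^2)$. This subinterval contains at least $L/(8\ell^2)$ positive integers. Consequently,

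$$
\varphi(0)|Q(0)|\le\frac{32\ell^2}{L}\sum_{z=1}^L\varphi(z)|Q(z)| .
$$

By the Hahn–Banach theorem, the functional $Q\mapsto\varphi(0)Q(0)$ extends to $L^1(\{1,\dots,L\},\varphi)$ with norm at most $32\ell^2/L$. Take $\psi$ to be the function representing this extension. ∎

*Proof of part (a).* Take

$$
D=d^2,\quad\ell=\lceil\log D\rceil,\quad L=\lceil32\ell^2/\epsilon_0\rceil,\quad K=4L^2,\quad B=2\log D,\quad\beta=B/2 .
$$

Let $\pi_\sigma(z)=\mathbf 1\{z+\sigma/2>0\}$. Its error is at most $e^{-B/2}=1/D$. By Lemma 4 and (6), we may choose $\mu_{\sigma,z}$ with moments $\{1+\psi(-\sigma z)\}\bar\mu_t$ for $1\le t\le T$.

We verify (4) for $t\ge1$. If $0<u<t$, the expression vanishes. If $u=t$, its values for $\sigma=1$ and $\sigma=-1$ are

$$
\bar\mu_t\sum_{z\ge0}\varphi(z)Q(z)\qquad\text{and}\qquad\bar\mu_t\sum_{z\ge1}\varphi(z)\{1+\psi(z)\}Q(z).
$$

These agree by Lemma 4. The case $u=0$ follows by replacing $(z,\sigma)$ with $(-z,-\sigma)$.

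Since $\varphi(0)\ge(2K)^{-1/2}$, the gap satisfies

$$
\gamma\ge\varphi(0)\{g(\beta)-g(-\beta)\}\gtrsim\ell^{-2}.
$$

Take $N=\lfloor cn\theta\ell^{-7}\rfloor$ for a small constant $c$. This tends to infinity because $n\theta\ge\sqrt{n/T}$. The left side of (5) is at most a constant times

$$
\ell^{13}\delta^2d+\ell^{14}\delta\le c^2C_n^2+cC_n\ell^7/\sqrt d .
$$

As $\ell^7\lesssim\sqrt d$, condition (5) holds for small $c$. Lemma 3 gives $\mathcal R_s\gtrsim\theta\ell^{-7-2s}$. ∎

*Proof of part (b).* Fix an integer $\ell\ge\max\{3,1/\varepsilon\}$. Take $K=2\ell(T+1)$, $B=1/K$ and $\pi_\sigma(z)=g(Bz+\sigma\beta)$, so the error is zero.

For $1\le t\le T$ and real $x$, let $A_t(x)$ be the matrix with entries

$$
\varphi(z)\,z^h\,g(Bz+x)^u\{1-g(Bz+x)\}^{t-u}.
$$

Its rows are indexed by $(h,u)$ with $0\le h<\ell$ and $0\le u\le t$. Its columns are indexed by the $K+1$ values of $z$.

After each column is multiplied by a positive number, the entries of $A_t(0)$ become $z^he^{uBz}$. By repeated use of Rolle's theorem, a nontrivial linear combination of these functions has fewer than $\ell(t+1)$ real zeros. Hence $A_t(0)$ has full row rank.

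It follows that $A_t(x)$ has a right inverse $A_t(x)^+$ that is continuous near $x=0$. Define

$$
c_t(x)=\mathbf 1+A_t(x)^+\{A_t(0)-A_t(x)\}\mathbf 1 .
$$

Then $A_t(x)c_t(x)=A_t(0)\mathbf 1$, and $c_t(x)\to\mathbf 1$ as $x\to0$. For a sufficiently small constant $\beta\in(0,B]$, property (6) provides distributions $\mu_{\sigma,z}$ whose $t$th moments are $\bar\mu_t\,c_t(\sigma\beta)_z$. They satisfy (4), and the gap is a positive constant.

All logits in the construction are bounded by $BK/2+\beta\le1$. With $D=d^2$ and $N=\lfloor cn\theta d^{-1/\ell}\rfloor$, condition (5) holds for a small constant $c$. Lemma 3 uses only these parameters, so it gives the lower bound $\theta d^{-1/\ell}$, up to a constant, on the restricted space. ∎

*Proof of part (c).* Repeat the construction of part (a) with $D=n^3$. The assumption $d\ge(\log n)^{14}$ gives $\ell^7\lesssim\sqrt d$, so (5) still holds. Let every entry of $\Sigma$ equal one uniform sign $\sigma$. By Lemma 2, the two distributions of the data are at total variation distance $O(1/n)$.

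Given $\sigma$ and the addresses, the variables $N^{-1}\sum_{i\in I}(\pi_{ij}-1/2)$, for $j\in J$, are independent and bounded, with mean $\sigma\gamma/2$. Hence $\sigma(\bar\pi-1/2)\ge\delta\gamma/4$ with probability tending to one. Every estimator therefore has error at least $\delta\gamma/4\gtrsim\theta(\log n)^{-9}$ with probability $1/2-o(1)$. ∎

### A.3 Proof of Theorem 3

*Upper bound.* Use (1) with $w_{ij}=1/\nu$ on all of $\Omega'$. Given the split and the pilot, the contribution of $\Omega'$ to the error of the $i$th row average has variance $O(1/d)$ and mean

$$
\frac1n\sum_{j:\{i,j\}\in\Omega'}\Big(\frac{p_{ij}}{p_n}-1\Big)\{\pi_{ij}-g(x_{ij})\}.
$$

The square of this mean is at most $\eta^2n^{-1}\sum_j\{\pi_{ij}-g(x_{ij})\}^2$, with the sum over the same $j$. Since $\{\pi_{ij}-g(x_{ij})\}^2\le\min\{1,\Lambda_{ij}\}$, Lemma 1 gives

$$
E\sum_{\Omega'}\{\pi_{ij}-g(x_{ij})\}^2\lesssim n^2\theta .
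$$

Averaging over $i$ and combining the two halves yields $\mathcal R_2\lesssim1/d+\eta^2\theta$.

*The term $1/d$ in the lower bound.* Take $p_{ij}=p_n$ for all pairs. Set $m_{ij}=-m_{ji}=\sigma_i/\sqrt d$ for $i\notin J$ and $j\in J$, with independent uniform signs $\sigma_i$, and let all other logits be zero. Then $\|M\|_*\le n/\sqrt d$ and $\sigma_i(r_i-1/2)\gtrsim1/\sqrt d$.

The Kullback–Leibler divergence between Bernoulli distributions with logits $x$ and $x'$ is at most $(x-x')^2/8$. Changing one $\sigma_i$ therefore gives a total divergence of at most $1/4$. By Pinsker's inequality, any guess of $\sigma_i$ is wrong with probability at least $1/4$. Thus $\mathcal R_2\gtrsim1/d$.

*The remaining term.* We may assume $\eta^2\theta(\log d)^{-11}\ge1/d$. Take

$$
D=d^2,\quad\ell=\lceil\log D\rceil,\quad L=32\ell^2,\quad K=4L^2,\quad B=2\log D,
$$

and define $\beta$ by $g(\beta)=1/2+\eta/8$. Then $\beta<B/2$, and Lemma 4 gives $|\psi|\le1$.

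Set $\pi_\sigma(0)=1/2+\sigma\eta/8$, and $\pi_\sigma(z)=\mathbf 1\{z>0\}$ for $z\ne0$. The error is at most $1/D$. Let $\mu_{\sigma,z}$ be the point mass at

$$
\frac{1-\sigma\operatorname{sgn}(z)\psi(|z|)\eta/8}{1+\eta/8}\in\Big[\frac1{1+\eta},1\Big].
$$

For $t=u=1$, the part of (4) that depends on $\sigma$ is a multiple of $\varphi(0)Q(0)-\sum_z\varphi(z)\psi(z)Q(z)$, which is zero. The case $u=0$ is symmetric. We have thus constructed a mask with gap $\gamma\ge\varphi(0)\eta/4\gtrsim\eta\ell^{-2}$.

Our assumption on $\eta$, together with $\theta\le1$ and $d\le n$, gives $n\gamma^2\to\infty$. As in the proof of Theorem 2(a), condition (5) holds with $N=\lfloor cn\theta\ell^{-7}\rfloor$, where $c$ now does not depend on $\eta$. Lemma 3 gives $\mathcal R_2\gtrsim\eta^2\theta\ell^{-11}$.

Since $0<\beta<B/2$, the value $|Bz+\sigma\beta|$ is nonzero and determines both $|z|$ and $\sigma\operatorname{sgn}(z)$. The schedule is therefore a function of $|m_{ij}|$, as claimed in Remark 2. ∎

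### A.4 Proof of Theorem 4

*Upper bound.* Let $\hat S$ consist of the $k$ players with the largest $\hat r_i$. Pair the members of $\hat S\setminus S_k$ with those of $S_k\setminus\hat S$. In each pair, the two absolute score errors sum to at least $\Delta$. Hence

$$
|\hat S\triangle S_k|\le\min\Big\{2k,\ \frac2\Delta\sum_i|\hat r_i-r_i|\Big\},
$$

and Theorem 1 applies.

*Lower bound.* Let $\ell=\max\{T,\lceil3/\varepsilon\rceil\}$. Let $\rho$ be uniform on $[1/(1+\eta),1]$, and let $Q_\ell$ be the Legendre polynomial of degree $\ell$ on this interval, normalized so that $|Q_\ell|\le1$.

The $\ell$th derivative of $1/\rho$ has constant sign. Rodrigues' formula and integration by parts therefore show that $E\{Q_\ell(\rho)/\rho\}\ne0$. Choose the sign of $Q_\ell$ so that

$$
\gamma=\tfrac12E\{Q_\ell(\rho)/\rho\}\in(0,1].
$$

For $\sigma\in\{\pm1\}$, let $\mathcal L_\sigma$ be the distribution of $(\rho,\omega)$, where $\omega\in\{\pm1/2\}$ and $E(\omega\mid\rho)=\sigma Q_\ell(\rho)/2$. Then $|\omega/\rho|\le1$ and $E(\omega/\rho)=\sigma\gamma$. The distributions $\mathcal L_+$ and $\mathcal L_-$ have the same moments up to total degree $\ell$. Indeed, even powers of $\omega$ are constant, and $E\{\rho^uQ_\ell(\rho)\}=0$ for $u<\ell$.

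Put $\Delta_0=\gamma/500$ and $\alpha=10\Delta/\gamma\le1/50$, and define

$$
N=\min\Big\{k,\Big\lfloor\frac{\gamma n}{40}\Big\rfloor,\Big\lfloor\frac{n^{1-\varepsilon}\theta}{50\alpha}\Big\rfloor\Big\},\qquad N_0=\max\Big\{1,\Big\lfloor\frac{n^{-\varepsilon}}{Tq_n}\Big\rfloor\Big\}.
$$

Since $n^{1-\varepsilon}\theta\to\infty$, we have $N\gtrsim\min\{k,n^{1-\varepsilon}\theta/\Delta\}$.

Choose disjoint sets $I_0,I_1,I_2$ outside $J$, of sizes $k-N$, $N$ and $N$. Divide each of $I_1$ and $I_2$ into $\lceil N/N_0\rceil$ groups of at most $N_0$ players. A *cell* consists of the pairs formed by one group and one player in $J$.

Draw a uniform sign $\sigma$. Independently for each cell, draw $(\rho,\omega)$ from $\mathcal L_\sigma$ if its group lies in $I_1$, and from $\mathcal L_{-\sigma}$ if it lies in $I_2$. Throughout the cell, set

$$
p_{ij}=q_n\rho,\qquad\pi_{ij}=\frac12+\frac{\alpha\omega}{\rho}.
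$$

On $I_0\times J$, set $\pi_{ij}=1/2+\alpha$. All remaining pairs are evenly matched, and all pairs outside the cells have rate $p_n$. We check three properties.

*Nuclear norm.* All logits are bounded by $5\alpha$. With $\delta=N/n$, the block indexed by $(I_1\cup I_2)\times J$ has Frobenius norm at most $5\alpha n\sqrt\delta$. Its rank is at most $2N/N_0+2\le8\delta dn^\varepsilon+2$. The block indexed by $I_0\times J$ is constant. Thus

$$
\|M\|_*\le10\alpha n\big(3\delta\sqrt d\,n^{\varepsilon/2}+2\big)\le\tfrac35C_nn+\tfrac25n\le C_nn .
$$

*Separation.* By Hoeffding's inequality and a union bound, with probability tending to one the average of $\omega/\rho$ over $J$ is within $\gamma/2$ of its mean for every group. Call $I_1$ the favored set if $\sigma=1$, and $I_2$ otherwise. On this event, the players in $I_0$ and in the favored set have scores at least $1/2+0.2\alpha\gamma=1/2+2\Delta$. Every other score is at most $1/2+2N\alpha/n\le1/2+\Delta/2$. The separation is therefore at least $\Delta$, and $S_k$ is the union of $I_0$ and the favored set.

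*Indistinguishability.* Generate games from proposals as in Lemma 2. If a cell has at most $\ell$ proposals in total, the probability of any data in it is a polynomial of total degree at most $\ell$ in $\rho/2+\alpha\omega$ and $\rho/2-\alpha\omega$. Its expectation does not depend on $\sigma$.

If $N_0=1$, no cell has more than $T\le\ell$ proposals. Otherwise, a given cell has more than $\ell$ proposals with probability at most $(N_0Tq_n)^{\ell+1}\le n^{-3}$. There are at most $n^2$ cells, so the two distributions of the data are at total variation distance at most $1/n$.

The two candidate top-$k$ sets differ in $2N$ players. Guess $\sigma$ by choosing the candidate closer to $\hat S$. This guess is wrong with probability $1/2-o(1)$. Whenever it is wrong and the separation event holds, $|\hat S\triangle S_k|\ge N$. Hence $\mathcal R_{\rm top}(k,\Delta)\ge N/3$. ∎
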